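# The Modulation Identity Forces Stationarity Locally and a Ratio Model Globally

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterise the learners whose sample-weight influence equals their target-response Jacobian times their residuals, $\mathcal I=J\operatorname{diag}(r)$. Geertsema and Geertsema (2026) derived this identity at stationary points of regularised canonical-link losses. We prove a converse that assumes no objective. It applies to real-analytic learners that remain defined when examples labelled with their own predictions are added, under a nondegeneracy condition that needs at least two input dimensions. Locally, such a learner obeys the identity exactly when it balances a weighted sum of per-example loss gradients against a fixed vector field. If $J$ is also symmetric, the learner is a stationary point of a regularised loss. We then classify the models for which the identity can hold on every dataset. In suitable local coordinates, their predictions are increasing functions of ratios of affine functions of the parameters. This class is strictly larger than that of generalised linear models, and each member can be fitted by a strongly monotone equation. It excludes one-hidden-layer tanh networks.

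## 1 Introduction

This paper asks which learners satisfy

$$\mathcal I=J\operatorname{diag}(r).\tag{1}$$

Here $\mathcal I=[\partial\hat y_i/\partial w_j]$ is sample-weight influence, $J=[\partial\hat y_i/\partial y_j]$ is the target-response Jacobian, and $r$ holds the training residuals. Geertsema and Geertsema (2026) proved (1), the canonical-link case of their modulation identity, by differentiating a stationarity condition. The identity itself mentions no loss, regulariser or Hessian, so it can be stated for any differentiable training procedure. We want to know what it reveals about that procedure.

Write $\hat\theta$ for the fitted parameters, $\mu_\theta(x)$ for the prediction on the scale of the target, and $r_j=y_j-\mu_{\hat\theta}(x_j)$. At general weights, the identity reads

$$w_j\,\frac{\partial\hat\theta}{\partial w_j}=r_j\,\frac{\partial\hat\theta}{\partial y_j}\qquad\text{for every }j.\tag{2}$$

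On its own, (2) is weak. For arbitrary smooth maps $\phi$ and $\Phi$, the rule $\theta=\Phi\bigl(\sum_j w_jr_j\phi(x_j)\bigr)$ obeys it wherever the solution is nondegenerate. Such a rule need not involve the gradients of the model.

One further requirement removes almost all of this freedom. Call an example *self-labelled* if its target is the current prediction at its input. We require that the learner remain defined and analytic when self-labelled examples are added, with any weights. Nondegenerate local minima have this property. Near a regular dataset (Definition 3.2), every such learner that obeys (2) solves

$$\sum_j w_j\,\underbrace{c(x_j,\theta)}_{\text{input weight}}\;\underbrace{r_j\nabla_\theta\mu_\theta(x_j)}_{\text{residual times gradient}}=\underbrace{A(\theta)}_{\text{regularising field}},\tag{3}$$

where $c\ge0$ and $A$ do not depend on the dataset (Theorem 3.6). Symmetry of $J$ then fixes $c$ and makes $A$ a gradient (Corollary 3.7).

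If the learner is defined on every dataset, the identity also constrains the model. Locally, in suitable coordinates $\eta$, and for almost every $x$,

$$\mu_\eta(x)=g_x\!\left(\frac{a_x(\eta)}{b_x(\eta)}\right),\tag{4}$$

with $a_x$ and $b_x>0$ affine and $g_x$ increasing. Conversely, these *ratio models* all admit such a learner (Theorem 4.3). Generalised linear models are the case $b_x=1$.

Two consequences follow. For linear predictors in three or more dimensions, the identity forces the learner to see the data only through weighted least-squares statistics (Corollary 5.1). For tanh networks, no learner that trains all the parameters can be analytic on every dataset and obey the identity (Corollary 5.2).

## 2 Related work

**Table 1.** Results that link the form of a learner to its response to the data.

| Hypothesis | Conclusion | Source |
|---|---|---|
| **Panel A. From form to response** | | |
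| Penalised least squares | Deleting equals relabelling | Craven and Wahba (1979) |
| Stationary point, canonical link | Identity (1) | Geertsema and Geertsema (2026) |
| **Panel B. From response to form** | | |
| Mean-type axioms, scalar parameter | Estimating equation | Barczy and Páles (2024) |
| **Identity, stable learner** | Equation (3) | Theorem 3.6 |
| **Identity on every dataset** | Ratio model | Theorem 4.3 |

Panel A starts from an objective. Influence goes back to Hampel (1974), and its use in machine learning to Koh and Liang (2017). The leave-one-out lemma of Craven and Wahba (1979) rests on the fact that a self-labelled example leaves a penalised least-squares fit unchanged. Hutter and Tran (2010) use a related self-consistency to extend regressors to new inputs. Lemma 3.4 obtains this invariance from (2), with no objective available.

Panel B goes the other way. Barczy and Páles (2024) characterise estimators of a scalar parameter that solve an estimating equation. Their main axiom is that merging two samples gives an estimate between the two separate estimates. Gilboa and Schmeidler (2003) derive additive scores from a similar combination axiom. We assume no such axiom, and additivity over examples is a conclusion. A recent preprint (arXiv:2612.28764) obtains a rigidity result of similar flavour from order invariance in online learning.

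Theorem 4.3 also bears on when a fit can be unique. Best approximation by neural networks is not continuous (Kainen et al., 1999), and intrinsically nonlinear least squares can have several local minima (Demidenko, 2000). These results concern particular objectives. For generalised linear models, the difficulty can be avoided by using a matching loss (Auer et al., 1995) or a monotone equation (Juditsky and Nemirovski, 2019). Those estimators obey (2) where they are nondegenerate. Under our regularity assumptions, Theorem 4.3 determines how far this remedy extends for scalar targets.

The tools are classical. We use a sign argument familiar from $P_0$-matrices (Fiedler and Pták, 1966), a local fundamental theorem of projective geometry (Shiffman, 1995), and Weyl's flatness criterion together with the prolonged Killing equation (see Eastwood, 2008). The link between ratios of affine functions and skew forms is known in utility theory (Chew, 1983; Fishburn, 1983). We know of no earlier converse to (1).

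## 3 The converse of the modulation identity

**Setup.** Let $\mathcal X\subset\mathbb R^d$ be open and connected, and let $\Theta\subset\mathbb R^P$ be open. The prediction $\mu_\theta(x)$ is real-analytic on $\Theta\times\mathcal X$. We assume that $\psi_\theta(x):=\nabla_\theta\mu_\theta(x)$ is never zero. This holds for models with an output bias, and for linear models on $\mathbb R^d\setminus\{0\}$. For a canonical-link loss $h(f)-yf$, with $h$ analytic and $h''>0$, the prediction is $\mu_\theta=h'(f_\theta)$. A map into $\mathbb R^P$ *spans* if its values span $\mathbb R^P$.

A *dataset* is a measure $D=\sum_{j=1}^N w_j\delta_{(x_j,y_j)}$ with $y_j\in\mathbb R$ and $w_j\ge0$, and $(x_j,y_j,w_j)_{j\le N}$ is a *list* for it. Thus order is irrelevant, duplicates merge, and examples of weight zero have no effect. Any factor $1/N$ is absorbed in the weights.

**Definition 3.1 (Learner).** A *learner* is a map $\hat\theta$ from a set $\mathcal O$ of datasets to $\Theta$. For each $N$, the lists for members of $\mathcal O$ must form a relatively open subset of $\mathcal X^N\times\mathbb R^N\times[0,\infty)^N$, on which $\hat\theta$ is analytic, including at zero weights. The learner is *stable* if

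$$D+t\,\delta_{(x,\,\mu_{\hat\theta(D)}(x))}\in\mathcal O\qquad\text{for all }D\in\mathcal O,\ x\in\mathcal X,\ t\ge0.$$

It is *global* if $\mathcal O$ contains every dataset. It *obeys the identity* if (2) holds throughout $\mathcal O$.

Where $\psi_{\hat\theta}$ spans, (2) is equivalent to $\mathcal I\operatorname{diag}(w)=J\operatorname{diag}(r)$ at all evaluation inputs. Write

$$\iota_D(x,y):=\partial_\epsilon\hat\theta(D+\epsilon\delta_{(x,y)})\big|_{\epsilon=0}$$

for the influence of a new example.

**Definition 3.2 (Regular dataset).** An analytic map $\psi:\mathcal X\to\mathbb R^P$ is *rich* if it spans and $\psi(x),\partial_k\psi(x),\partial_l\psi(x)$ are linearly independent for some $x$ and some input coordinates $k,l$. A dataset $D\in\mathcal O$ is *regular* if $\iota_D$ spans and $\psi_{\hat\theta(D)}$ is rich.

The spanning conditions say that no parameter direction is frozen or redundant. The remaining condition says that the direction of the gradient varies in two dimensions as the input moves, which requires $d\ge2$ and $P\ge3$. Regularity is an open condition, and it allows $N<P$.

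**Lemma 3.3 (Response vectors).** *If a learner obeys the identity, there are vectors $z_D(x)$, analytic in $x$ and in the list for $D$, such that every velocity $\pi=(\dot y,\dot w)$ satisfies*

$$\partial_\pi\hat\theta=\sum_j(w_j\dot y_j+r_j\dot w_j)\,z_D(x_j).\tag{5}$$

*Proof.* Apply (2) to a new example $(x,y)$ of weight $\epsilon$, and differentiate at $\epsilon=0$. With $\theta=\hat\theta(D)$, this gives $\iota_D=(y-\mu_\theta(x))\,\partial_y\iota_D$. Differentiating in $y$ shows that $\partial_y^2\iota_D=0$. Hence

$$\iota_D(x,y)=(y-\mu_\theta(x))\,z_D(x),\qquad z_D:=\partial_y\iota_D,$$

and in particular $\partial_{w_j}\hat\theta=r_jz_D(x_j)$.

Now split off a part of example $j$ with weight $s\le w_j$, and let $k(s)$ be the derivative of $\hat\theta$ in the target of that part. Splitting off two parts gives $k(s+s')=k(s)+k(s')$ by the chain rule. So $k$ is linear, and $\partial_{y_j}\hat\theta=k(w_j)=w_jk'(0)=w_jz_D(x_j)$. ∎

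**Lemma 3.4 (Self-labelled examples).** *Let a stable learner obey the identity, and let $\theta=\hat\theta(D)$. Add self-labelled examples at inputs $x_i$ with weights $t_i\ge0$, and call the result $D_t$. Then $\hat\theta(D_t)=\theta$ and*

$$\Bigl(I+\sum_i t_i\,z_D(x_i)\psi_\theta(x_i)^\top\Bigr)z_{D_t}(x)=z_D(x).\tag{6}$$

*If $z_D$ spans, then for every $v\ne0$ there is a $\xi\neq0$ with*

$$(v\cdot\psi_\theta(x))\,(\xi\cdot z_D(x))\ge0\qquad\text{for all }x.\tag{7}$$

*Proof.* For one added example, (5) gives

$$\tfrac{d}{dt}\hat\theta(D_t)=\bigl(\mu_\theta(x_1)-\mu_{\hat\theta(D_t)}(x_1)\bigr)z_{D_t}(x_1).$$

By Grönwall's inequality, $\hat\theta(D_t)=\theta$ for all $t$. Induction covers several examples.

Write $z_s=z_{D_{st}}$ and $\psi_i=\psi_\theta(x_i)$. Append a probe $(x,\mu_\theta(x)+1)$ of weight $\epsilon$. By (5), equality of the mixed derivatives of $\hat\theta$ in $s$ and $\epsilon$, at $\epsilon=0$, reads

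$$\partial_sz_s(x)=-\sum_it_i\,(\psi_i\cdot z_s(x))\,z_s(x_i).$$

The error $e_s(x):=\bigl(I+s\sum_it_iz_0(x_i)\psi_i^\top\bigr)z_s(x)-z_0(x)$ therefore satisfies

$$\partial_se_s(x)=-\sum_it_i\,(\psi_i\cdot z_s(x))\,e_s(x_i).$$

Taken at $x$ and at each $x_i$, this is a homogeneous linear system with zero initial data. So $e_1=0$, which is (6).

If $z_D$ spans, the matrix in (6) is surjective and hence does not annihilate $v$. Thus $-v$ lies outside the convex cone generated by the vectors $(v\cdot\psi_\theta(x))z_D(x)$. A convex cone other than the whole space lies in a closed half-space through the origin, which gives (7). ∎

**Lemma 3.5 (Rigidity).** *Let $\psi$ be rich and nowhere zero, and let $z$ be analytic and spanning. Suppose that for every $v\neq0$ some $\xi\ne0$ satisfies $(v\cdot\psi)(\xi\cdot z)\ge0$ on $\mathcal X$. Then $z=c\,M\psi$ for an invertible matrix $M$ and an analytic function $c\ge0$.*

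*Proof.* See Appendix A. ∎

A dataset is *reachable from $D_0$ within $U$* if it arises from a list for $D_0$ by a continuous change of targets and weights that keeps the dataset in $\mathcal O$ and the output in $U$. The list may contain examples of weight zero, so new examples can be added.

**Theorem 3.6 (Converse).** *Let a stable learner obey the identity, and let $D_0$ be regular with output $\theta_0$. There are a ball $U$ around $\theta_0$ and analytic maps $c:\mathcal X\times U\to[0,\infty)$ and $A:U\to\mathbb R^P$ with the following property. For every $D$ reachable from $D_0$ within $U$, the output is a root of*

$$\Psi_D(\theta):=A(\theta)-\sum_jw_j\bigl(y_j-\mu_\theta(x_j)\bigr)\alpha_\theta(x_j),\qquad\alpha_\theta(x):=c(x,\theta)\psi_\theta(x),\tag{8}$$

*at which $H:=\partial\Psi_D/\partial\theta$ is invertible. Conversely, a learner whose outputs are such roots obeys the identity.*

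*Proof.* For the last claim, implicit differentiation gives $H\partial_{w_j}\hat\theta=r_j\alpha_\theta(x_j)$ and $H\partial_{y_j}\hat\theta=w_j\alpha_\theta(x_j)$. We turn to the first claim.

*Step 1 (factorisation).* Choose inputs $\bar x_0,\dots,\bar x_P$ so that any $P$ of the vectors $z_{D_0}(\bar x_i)$ are independent. A generic choice works, because $z_{D_0}$ is analytic and spans. Add self-labelled examples of weight one at $\bar x_1,\dots,\bar x_P$. Call these examples *anchors*, and call the new dataset $D_1$. By (6), $D_1$ is regular and has the same independence property.

For $D$ near $D_1$, Lemmas 3.4 and 3.5 give

$$z_D(x)=c_D(x)\,M_D\,\psi_{\hat\theta(D)}(x).\tag{9}$$

Normalise by $c_D(\bar x_0)=1$. Then $c_D$ and $M_D$ are analytic in $D$. Indeed, expand $\psi(\bar x_0)=\sum_{i\geq1}\kappa_i\psi(\bar x_i)$ and $z_D(\bar x_0)=\sum_{i\ge1}\kappa_i'z_D(\bar x_i)$. The coefficients are nonzero and analytic in $D$, and (9) forces $c_D(\bar x_i)=\kappa_i/\kappa_i'$. These values determine $M_D$, and then $c_D=\psi\cdot M_D^{-1}z_D/\|\psi\|^2$.

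*Step 2 ($c_D$ changes only when the output changes).* Fix such a $D$ and drop the subscripts. For a velocity $\pi$, put

$$\bar\pi=\sum_j(w_j\dot y_j+r_j\dot w_j)\delta_{x_j},\qquad\dot c_\pi=\partial_\pi c_D.$$

Every finitely supported signed measure on $\mathcal X$ equals $\bar\pi$ for a velocity on appended examples of weight zero and residual one. At zero weights, $\partial_\pi$ is defined for either sign of $\dot w_j$ by linearity. By (5) and (9), $\partial_\pi\hat\theta=M\int c\psi\,d\bar\pi$. Call $\pi$ *null* if this vanishes. We claim that $\dot c_\pi=0$ for every null $\pi$.

For null $\pi,\pi'$ on a common list, differentiating (5) gives

$$\partial_\pi\partial_{\pi'}\hat\theta=\sum_j(\dot w_j\dot y_j'+\dot y_j\dot w_j')z(x_j)+M\int\dot c_\pi\psi\,d\bar\pi'.$$

The derivative of $\psi$ drops out because $\pi$ is null, and that of $M$ because $\pi'$ is null. The left side and the sum are symmetric in $\pi,\pi'$. Hence

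$$\int\dot c_\pi\psi\,d\bar\pi'=\int\dot c_{\pi'}\psi\,d\bar\pi.\tag{10}$$

Apply Lemma A.1 on a ball of inputs where $c>0$. It supplies a ball $V$ of vectors, hypersurfaces $\mathcal Z_v\subset\{v\cdot\psi=0\}$ on which $\psi$ spans $v^\perp$, and a ball $W$ of inputs. Fix $v\in V$.

First let $\pi'$ be null, with $\bar\pi'$ supported on $\mathcal Z_v$. The inner product of (10) with $v$ gives $\int\dot c_{\pi'}(v\cdot\psi)\,d\bar\pi=0$ whenever $\int c\psi\,d\bar\pi=0$. By linear algebra,

$$\dot c_{\pi'}\,(v\cdot\psi)=c\,(\zeta\cdot\psi)$$

for some vector $\zeta$. Evaluating on $\mathcal Z_v$ shows that $\zeta=\kappa v$, so $\dot c_{\pi'}=\kappa c$. The normalisation at $\bar x_0$ gives $\kappa=0$.

Now let $\pi$ be any null velocity. By (10) and the preceding case, $\int\dot c_\pi\psi\,d\lambda=0$ for every finitely supported $\lambda$ on $\mathcal Z_v$ with $\int c\psi\,d\lambda=0$. So $\dot c_\pi\psi=L_v(c\psi)$ on $\mathcal Z_v$, for some matrix $L_v$. There, the continuous function $\gamma:=\dot c_\pi/c$ takes values among the eigenvalues of $L_v$, and so it is locally constant along $\mathcal Z_v$.

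By Lemma A.1(c), two such hypersurfaces with independent normals pass through each point of $W$. Thus $\gamma$ is constant on $W$. By analyticity, $\dot c_\pi$ is a constant multiple of $c$ on $\mathcal X$, and the normalisation makes the multiple zero.

*Step 3 (integration).* By (5), the map from the anchors' targets to the output has an invertible derivative at $D_1$. For $\theta$ in a small ball $U$, adjusting those targets gives a regular dataset $D_\theta$ with output $\theta$, analytic in $\theta$. Set $c(x,\theta):=c_{D_\theta}(x)$, and define $A(\theta)$ by $\Psi_{D_\theta}(\theta)=0$.

Take any list for $D_0$ and append the anchors. Near $D_1$, the output can replace the anchors' targets as coordinates. Every nearby $D$ with output $\theta$ is therefore joined to $D_\theta$ by a smooth path of regular datasets with constant output. Its velocity $\pi$ is null, so $c_D=c(\cdot,\theta)$ along the path by Step 2. The derivative of $\Psi_D(\theta)$ along the path is then $-\int c\psi\,d\bar\pi=0$.

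Hence $\Psi_D(\hat\theta(D))=0$ near $D_1$. This is an analytic equation in the targets and weights. It continues to $D_0$ as the anchors' weights decrease to zero, and from there to every reachable dataset.

Finally, differentiating in the weight of a new example gives

$$Hz_D(x)=\alpha_\theta(x).\tag{11}$$

By (9) at $D_\theta$, the map $\alpha_\theta$ spans. So $H$ is invertible. ∎

By (5) and (11), column $j$ of $J$ is $GH^{-1}w_j\alpha_\theta(x_j)$, where the rows of $G$ are the prediction gradients. The identity therefore implies the three-factor form from which Geertsema and Geertsema (2026) derived it. One more condition recovers their objective.

**Corollary 3.7 (Symmetric response).** *In Theorem 3.6, let $\mu_\theta=h'(f_\theta)$. Suppose that $w_i\,\partial f_{\hat\theta}(x_i)/\partial y_j$ is symmetric in the training indices $i,j$ throughout $\mathcal O$. Then there is a function $R$ on $U$ such that the output on each reachable dataset is a stationary point of*

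$$\sum_jw_j\bigl(h(f_\theta(x_j))-y_jf_\theta(x_j)\bigr)+R(\theta).\tag{12}$$

*Proof.* Add examples at $x$ and $x'$ to $D_\theta$, divide the symmetry condition by their weights, and let the weights tend to zero. This gives $\nabla f(x)\cdot z(x')=\nabla f(x')\cdot z(x)$. By (11), $z=H^{-1}\tilde c\,\nabla f$ with $\tilde c=c\,h''(f)$.

Taking $P$ inputs $x'$ with independent gradients shows that $\tilde c(x)\nabla f(x)=L\nabla f(x)$ for a fixed matrix $L$. So $\tilde c$ takes finitely many values and is constant in $x$. Divide (8) by this positive function of $\theta$.

Now $z=H^{-1}\nabla f$, and symmetry makes $H$ symmetric. Since $H$ is $\partial A/\partial\theta$ plus the Hessian of the sum in (12), the matrix $\partial A/\partial\theta$ is symmetric throughout $U$. Hence $A=\nabla R$. ∎

**Remark 3.8 (Local minima are stable).** Let $R$ be analytic, and take a local minimum of (12) with positive definite Hessian. Fix a small closed ball around it. Let $\mathcal O$ consist of the datasets whose objective has a unique minimiser on that ball, lying in its interior and with positive definite Hessian. Compactness and the implicit function theorem make this minimiser a learner. A self-labelled example adds a term that is minimised at the current fit, so the learner is stable.

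## 4 Learners defined on every dataset

By Remark 3.8, the identity can hold locally for a neural network. This section determines the models for which it can hold on all datasets at once.

**Definition 4.1 (Ratio model).** The model is a *ratio model near $\theta_0$* if there are analytic coordinates $\eta$ on a neighbourhood of $\theta_0$, ranging over a ball centred at $\eta(\theta_0)=0$, such that

$$c(x,\eta)\,\nabla_\eta\mu_\eta(x)=b_x(\eta)\nabla a_x-a_x(\eta)\nabla b_x.\tag{13}$$

Here $a_x,b_x$ are affine in $\eta$, and $c\ge0$ is analytic and not identically zero.

A model of the form (4), with analytic ingredients and $g_x'>0$, satisfies (13) with $c=b_x^2/g_x'$. The next lemma gives the reverse implication.

**Lemma 4.2.** *Under (13), for every $x$ outside a proper analytic subset of $\mathcal X$, we have $c(x,\cdot)>0$, and the prediction has the form (4) with $b_x>0$ and $g_x'>0$.*

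*Proof.* See Appendix B. ∎

**Theorem 4.3 (Classification).** *Let $\psi_{\theta_0}$ be rich. The following are equivalent.*

1. *Some global learner obeys the identity and has a regular dataset with output $\theta_0$.*
2. *The model is a ratio model near $\theta_0$.*

*For each learner as in 1, the representation (13) and a field $A$ can be chosen so that, for every dataset and every $\eta$ in the ball, the output is $\eta$ if and only if*

$$\sum_jw_j\bigl(y_j-\mu_\eta(x_j)\bigr)\bigl(b_{x_j}(\eta)\nabla a_{x_j}-a_{x_j}(\eta)\nabla b_{x_j}\bigr)=A(\eta).\tag{14}$$

*Proof.* Assume 1. Take $U$, $\alpha$, $A$ and $D_\theta$ from Theorem 3.6 and its proof.

*Step 1 (roots are outputs).* We show that for $\theta\in U$ and every dataset $D$,

$$\Psi_D(\theta)=0\iff\hat\theta(D)=\theta.\tag{15}$$

Suppose $\Psi_D(\theta)=0$. Then $\theta$ is a root for every $D^t=(1-t)D_\theta+tD$. For small $t$, the dataset $D^t$ is reachable, so $\hat\theta(D^t)$ is also a root, and it is close to $\theta$. Since $H$ is invertible at $t=0$, the two roots coincide. Analyticity in $t\in[0,1]$ gives $\hat\theta(D)=\theta$.

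Suppose instead that $\hat\theta(D)=\theta$. Add self-labelled examples of weight $T$ at the anchor inputs. By Lemma 3.4 the output is unchanged. After division by $T$, equation (8) for the new dataset is

$$T^{-1}\Psi_D(\theta')+\sum_{i=1}^P\bigl(\mu_{\theta'}(\bar x_i)-\mu_\theta(\bar x_i)\bigr)\alpha_{\theta'}(\bar x_i)=0.$$

At $T^{-1}=0$, it has the root $\theta'=\theta$, with positive definite Jacobian $\sum_ic(\bar x_i,\theta)\psi_\theta(\bar x_i)\psi_\theta(\bar x_i)^\top$. So it has a root in $U$ for large $T$. By the first implication, that root is the output $\theta$. Hence $\Psi_D(\theta)=0$.

It follows that (11) holds, and $H$ is invertible, at every root in $U$ of every dataset.

*Step 2 (separation).* Fix $\theta\in U$. Apply Lemma A.1 to $\psi_\theta$ and $\alpha_\theta$, and fix $v\in V$. Write $\partial_v$ for the derivative in $\theta$ along $v$. Then

$$Hv=\partial_vA+\sum_jw_j\bigl[(v\cdot\psi(x_j))\,\alpha(x_j)-r_j\,\partial_v\alpha(x_j)\bigr].$$

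No dataset has both $\Psi_D(\theta)=0$ and $Hv=0$. So $(A,-\partial_vA)$ lies outside the convex cone in $\mathbb R^{2P}$ generated by

$$\bigl(r\,\alpha(x),\ (v\cdot\psi(x))\,\alpha(x)-r\,\partial_v\alpha(x)\bigr),\qquad x\in\mathcal X,\ r\in\mathbb R.$$

That cone lies in a half-space. Thus some $(\zeta,\xi)\ne0$ satisfies

$$r\,(\zeta\cdot\alpha-\xi\cdot\partial_v\alpha)+(v\cdot\psi)(\xi\cdot\alpha)\ge0\qquad\text{for all }x,r.$$

Since $r$ is arbitrary, $\xi\cdot\partial_v\alpha=\zeta\cdot\alpha$ and $(v\cdot\psi)(\xi\cdot\alpha)\ge0$. The equality shows that $\xi\ne0$, because $\alpha$ spans. The inequality makes $\xi\cdot\alpha$ vanish on $\mathcal Z_v$, where $v\cdot\psi$ changes sign. So $\xi$ is parallel to $v$.

As a function of $x$, therefore, $v\cdot\partial_v\alpha$ lies in the span of the components of $\alpha$. This expression is quadratic in $v$ and $V$ is open, so the same holds for all $v$. We obtain a symmetric bilinear map $\Gamma_\theta$ with

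$$v\cdot\partial_v\alpha_\theta(x)=\Gamma_\theta(v,v)\cdot\alpha_\theta(x)\qquad\text{for all }v,x.\tag{16}$$

Solving at the anchor inputs shows that $\Gamma_\theta$ is unique and analytic in $\theta$.

*Step 3 (coordinates).* Regard $\alpha_\theta(x)$ and $A(\theta)$ as one-forms on $U$. By Lemma B.1, equation (16) yields coordinates $\eta$ near $\theta_0$ and an analytic function $\sigma_0>0$ with

$$\alpha(x)=\sigma_0^2\,(b_x\,da_x-a_x\,db_x).$$

Dividing $c$ and $A$ by $\sigma_0^2$ gives (13), and turns (15) into the statement about (14).

*Step 4 (construction).* Assume 2. Rescale $\eta$ so that the coordinate ball contains the closed unit ball. On the open unit ball, take $A(\eta)=\eta/(1-\|\eta\|^2)$, and let $\Psi_D$ be the right side of (14) minus the left. Its Jacobian is

$$H=\frac{\partial A}{\partial\eta}+\sum_jw_j\,c(x_j,\eta)\,\nabla\mu_\eta(x_j)\nabla\mu_\eta(x_j)^\top-\sum_jw_jr_j\bigl(\nabla a_{x_j}\nabla b_{x_j}^\top-\nabla b_{x_j}\nabla a_{x_j}^\top\bigr).$$

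The first term is at least $I$, the second is positive semidefinite, and the third is skew-symmetric. So $\Psi_D$ is strongly monotone, has at most one root, and has an invertible Jacobian.

On spheres close to the boundary, $\eta\cdot\Psi_D(\eta)>0$, so Brouwer's theorem gives a root. The root is analytic in the data, and it obeys the identity by implicit differentiation. The empty dataset has output $\eta=0$ and response vectors $c(x,0)\nabla_\eta\mu_0(x)$. These span by Lemma 4.2, so the empty dataset is regular. ∎

For a minimiser, the residuals enter the Hessian through a symmetric curvature term, which can make it singular. In (14) they enter through a skew term, which cannot.

**Remark 4.4 (Beyond generalised linear models).** For $d\ge3$, $x\ne0$ and $\|\theta\|<1$, consider the ratio model

$$\mu_\theta(x)=\frac{\theta\cdot x}{1+\theta_2\tanh x_1}.$$

At $\theta=\epsilon e_1$, its gradient at the input $te_1$ is $t\,(e_1-\epsilon\tanh(t)\,e_2)$. The gradients at $e_1$ and $2e_1$ are parallel only when $\epsilon=0$. In a model $g_x(\phi(x)\cdot\eta)$ with nonzero gradients, inputs whose gradients are parallel at one parameter have parallel gradients at all parameters. So no choice of coordinates, features or links makes this model generalised linear near zero.

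## 5 Implications for linear models and networks

The first implication concerns what a learner can retain about its data.

**Corollary 5.1 (Linear predictors).** *Let $\mu_\theta(x)=\theta\cdot x$ on $\mathbb R^d\setminus\{0\}$, with $d\ge3$. Suppose a global learner obeys the identity and has a regular dataset. Then there is a fixed function $c(x)\ge0$ such that, on every dataset, the output depends only on*

$$\sum_jw_jc(x_j)\,x_jx_j^\top\qquad\text{and}\qquad\sum_jw_jc(x_j)\,y_jx_j.$$

*Proof.* Equation (16) reads $(\partial_vc)(v\cdot x)=c\,\Gamma(v,v)\cdot x$. For $v\in V$, evaluating on $\mathcal Z_v$ gives $\Gamma(v,v)=\kappa v$, and so $\partial_vc=\kappa c$. Since $c(\bar x_0,\theta)=1$, we have $\kappa=0$. Thus $c$ does not depend on $\theta$.

Take two datasets with the same two statistics. Place them on one list of examples together with the regular dataset $D_0$, and let $\dot w$ be the difference of their weights. For weights near those of $D_0$,

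$$\partial_{\dot w}\hat\theta=H^{-1}\sum_j\dot w_jc(x_j)(y_j-\hat\theta\cdot x_j)x_j=0.$$

By analyticity, this derivative vanishes at all weights. The output is therefore constant on the segment between the two datasets. ∎

The second implication concerns the architecture used in the tabular experiments of Geertsema and Geertsema (2026).

**Corollary 5.2 (Tanh networks).** *Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $\mu_\theta=h'(f_\theta)$ with*

$$f_\theta(x)=\beta_0+\sum_{k=1}^m\beta_k\tanh(u_k\cdot x+\tau_k),\qquad m\ge1.$$

*Suppose that a global learner has $J$ of rank $P$ for some dataset and evaluation set. Then, for all large $N$, the identity fails at almost every list of length $N$.*

*Proof.* The difference between the two sides of (2) is analytic, and lists can be padded with zero weights. So it suffices to show that the identity cannot hold everywhere. Suppose it does.

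The rank assumption makes $\psi_\theta$ and $z_D$ span, and it lets the targets move the output over an open set. We may therefore assume that $\beta_1\ne0$, that $u_1\ne0$, and that no other $u_k$ is parallel to $u_1$.

Put $s(x)=u_1\cdot x+\tau_1$. The components of $\nabla f$ include $1$, $\beta_1\operatorname{sech}^2s$ and $\beta_1x\operatorname{sech}^2s$. So $x\mapsto\nabla f(x)$ is an immersion with one component equal to one. It is therefore rich, and so is $\psi=h''(f)\nabla f$. The dataset is regular, and (16) holds with $\alpha=\tilde c\,\nabla f$, where $\tilde c=c\,h''(f)$.

Choose a unit vector $e\perp u_1$ with $u_k\cdot e\ne0$ for all $k\ge2$. Choose $x^*$ with $\tilde c(x^*)>0$ and $e\cdot x^*\ne0$, and set $\kappa=(e\cdot x^*)\operatorname{sech}^2s(x^*)$. Let $v$ be the direction that moves $u_1$ by $e$ and $\beta_0$ by $-\beta_1\kappa$. Then

$$\partial_vf=\beta_1\bigl((e\cdot x)\operatorname{sech}^2s-\kappa\bigr),\qquad\partial_v^2f=-2\beta_1(e\cdot x)^2\operatorname{sech}^2s\,\tanh s.$$

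In the plane $x^*+\operatorname{span}(u_1,e)$, define a curve $x(t)$ by $s=t$ and $e\cdot x=\kappa\cosh^2t$. It passes through $x^*$, and $\partial_vf=0$ along it. There, (16) becomes $\tilde c\,\partial_v^2f=\tilde c\,\Gamma(v,v)\cdot\nabla f$. The zeros of $\tilde c$ on the curve are isolated, so

$$-\beta_1\kappa^2\sinh2t=\Gamma(v,v)\cdot\nabla f(x(t))\qquad\text{for all }t.$$

The right side is bounded. Indeed, $\|x(t)\|=O(e^{2|t|})$, which is offset by $\operatorname{sech}^2t$ for the first unit. For $k\ge2$, the quantity $|u_k\cdot x(t)|$ grows like $e^{2|t|}$, so the corresponding $\operatorname{sech}^2$ factor decays faster still. The left side is unbounded, which is a contradiction. ∎

A fixed number of gradient steps on the weighted loss is analytic on every dataset, and a nondegenerate local minimum obeys the identity. For these networks, no full-rank learner has both properties, whatever its loss, regulariser or optimiser.

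## 6 Limitations

Stability cannot be dropped. For a linear model, the rule $\theta=\sum_jw_jr_j\phi(x_j)$ obeys the identity wherever its linear system is nonsingular. At the empty dataset its response vector is the arbitrary analytic map $\phi$, which need not have the form (9). Stability also restricts our converse, since the forward identity holds at nondegenerate saddle points, and these need not be stable.

Richness cannot be dropped either. Take polynomial regression on $x>0$ with $P\ge2$, so that $\psi=(1,x,\dots,x^{P-1})$, and use the same rule with $\phi=(1,x^2,\dots,x^{2P-2})$. The Cauchy–Binet formula and the positivity of generalised Vandermonde determinants give

$$\det\Bigl(I+\sum_jw_j\phi(x_j)\psi(x_j)^\top\Bigr)\ge1,$$

so this learner is global. Yet $\phi\neq cM\psi$, because $x$ is not a ratio of even polynomials.

The classification is local in the parameters and says nothing at points where they are redundant. Step 2 of Theorem 4.3 uses targets that range over all of $\mathbb R$. We assume analyticity throughout, which excludes ReLU networks and the lasso. We do not treat vector targets or modulation factors other than the residual.

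## References

Auer, P., Herbster, M. and Warmuth, M. K. (1995). Exponentially many local minima for single neurons. *NeurIPS*.

Barczy, M. and Páles, Zs. (2024). Axiomatic characterisation of generalized ψ-estimators. arXiv:2409.16240.

Chew, S. H. (1983). A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica* 51.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* 31.

Demidenko, E. (2000). Is this the least squares estimate? *Biometrika* 87.

Eastwood, M. (2008). Notes on projective differential geometry. In *Symmetries and Overdetermined Systems of Partial Differential Equations*. Springer.

Fiedler, M. and Pták, V. (1966). Some generalizations of positive definiteness and monotonicity. *Numerische Mathematik* 9.

Fishburn, P. C. (1983). Transitive measurable utility. *Journal of Economic Theory* 31.

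Geertsema, P. and Geertsema, S. (2026). Influence is the target-response Jacobian times residuals. arXiv:2610.27689.

Gilboa, I. and Schmeidler, D. (2003). Inductive inference: an axiomatic approach. *Econometrica* 71.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association* 69.

Hutter, M. and Tran, M.-N. (2010). Model selection with the loss rank principle. arXiv:1003.0516.

Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization. arXiv:1903.07349.

Kainen, P. C., Kůrková, V. and Vogt, A. (1999). Approximation by neural networks is not continuous. *Neurocomputing* 29.

Koh, P. W. and Liang, P. (2017). Understanding black-box predictions via influence functions. *ICML*.

*Order-invariant online learning forces an exponential family* (2026). arXiv:2612.28764.

Shiffman, B. (1995). Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *L'Enseignement Mathématique* 41.

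## A Zero sets and rigidity

**Lemma A.1 (Zero sets).** *Let $\psi$ be rich, let $z$ be analytic and spanning, and let $\mathcal B\subset\mathcal X$ be a ball. Let $\mathcal Z_v$ be the set of points of $\mathcal B$ at which $v\cdot\psi$ vanishes with nonzero gradient. There are open balls $V,V'\subset\mathbb R^P$ and $W\subset\mathcal B$ with the following properties.*

*(a) For $v\in V$, the set $\mathcal Z_v$ contains $P-1$ points, continuous in $v$, at which the values of $\psi$ are independent and the values of $z$ are independent.*

*(b) For $(v,v')\in V\times V'$, the functions $v\cdot\psi$ and $v'\cdot\psi$ have $P-2$ common zeros in $\mathcal B$, at each of which their gradients are independent. The values of $\psi$ at these zeros are independent, and so are those of $z$.*

*(c) For $x\in W$, the set $\{v\in V:x\in\mathcal Z_v\}$ is nonempty and open in $\psi(x)^\perp$. It contains two vectors $v$ for which the gradients $\nabla_x(v\cdot\psi)(x)$ are independent.*

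*Proof.* Take $k,l$ from Definition 3.2, and consider the following conditions on $x_1,\dots,x_{P-1}$.

- The vectors $z(x_1),\dots,z(x_{P-1})$ are independent.
- For each $i\le P-1$, the vectors $\psi(x_1),\dots,\psi(x_{P-1}),\partial_k\psi(x_i)$ form a basis.
- For each $i\le P-2$, the vectors $\psi(x_1),\dots,\psi(x_{P-2}),\partial_k\psi(x_i),\partial_l\psi(x_i)$ form a basis.

Each individual condition holds for some tuple. For a basis condition, choose $x_i$ by richness and complete the basis with values of $\psi$. Each condition therefore fails only on a proper analytic subset of $\mathcal X^{P-1}$, and some tuple in $\mathcal B^{P-1}$ meets them all.

Let $v_0\ne0$ be normal to $\psi(x_1),\dots,\psi(x_{P-1})$. Complete it to a basis $v_0,v_0'$ of the plane normal to the first $P-2$ of these vectors. By the second condition, $v_0\cdot\partial_k\psi(x_i)\ne0$. By the third, $(v_0\cdot\psi,v_0'\cdot\psi)$ is a submersion at $x_1,\dots,x_{P-2}$. The implicit function theorem gives (a) and (b) on small balls around $v_0$ and $v_0'$.

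For $x$ near $x_1$, the projection $v$ of $v_0$ onto $\psi(x)^\perp$ lies in $V$ and has $x\in\mathcal Z_v$. Also, $v\mapsto(v\cdot\partial_k\psi(x),v\cdot\partial_l\psi(x))$ maps $\psi(x)^\perp$ onto $\mathbb R^2$. This gives (c). ∎

We use the following result of Shiffman (1995, Theorem 3). Let $\mathcal U\subset\mathbb{RP}^n$ be open and connected, with $n\ge2$. Let $\mathcal L$ be an open set of lines that meet $\mathcal U$ and cover it. Suppose a continuous injection $\mathcal U\to\mathbb{RP}^n$ maps $\ell\cap\mathcal U$ into a line for each $\ell\in\mathcal L$. Then it is the restriction of a projective linear map.

*Proof of Lemma 3.5.* Apply Lemma A.1. For $v\in V$, the function $v\cdot\psi$ changes sign at each point of $\mathcal Z_v$, so $\xi\cdot z$ vanishes there. By (a), this determines $[\xi]$ as a continuous function $\Xi[v]$ on the image $\mathcal U$ of $V$ in $\mathbb{RP}^{P-1}$.

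The map $\Xi$ is injective. If $\Xi[v]=\Xi[\tilde v]=[\xi]$, then $(v\cdot\psi)(\tilde v\cdot\psi)$ does not change sign on the dense set where $\xi\cdot z\ne0$, and hence does not change sign on $\mathcal X$. So $\tilde v\cdot\psi$ vanishes on $\mathcal Z_v$, and (a) gives $[\tilde v]=[v]$.

The lines joining $[v]$ to $[v']$, for $(v,v')\in V\times V'$, form an open set that covers $\mathcal U$. If $[v'']\in\mathcal U$ lies on such a line, the common zeros from (b) lie in $\mathcal Z_{v''}$. So $\Xi[v'']$ is normal to $P-2$ independent values of $z$, the same for all such $v''$. Thus $\Xi$ maps the line into a line. By Shiffman's theorem, $\Xi[v]=[Lv]$ for an invertible matrix $L$.

For $x\in W$, part (c) gives $v\cdot L^\top z(x)=0$ on an open subset of $\psi(x)^\perp$. So $L^\top z$ is parallel to $\psi$ on $W$, and by analyticity on $\mathcal X$. Write $L^\top z=c\psi$. The function $c$ is analytic because $\psi\ne0$.

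For $v\in V$, the product $(v\cdot\psi)(Lv\cdot z)=c\,(v\cdot\psi)^2$ does not change sign. Replacing $L$ by $-L$ if necessary gives $c\ge0$. Take $M=L^{-\top}$. ∎

## B Ratio coordinates

**Lemma B.1.** *Suppose that, throughout $U$, $\psi_\theta$ is rich, $\alpha_\theta=c(\cdot,\theta)\psi_\theta$ spans, and (16) holds, with $c\ge0$ and $\Gamma$ analytic. Then near $\theta_0$ there are analytic coordinates $\eta$ with $\eta(\theta_0)=0$, an analytic function $\sigma_0>0$, and functions $a_x,b_x$ affine in $\eta$, such that*

$$c(x,\cdot)\,d\mu(x)=\sigma_0^2\,(b_x\,da_x-a_x\,db_x).$$

*Proof.* All differentials are taken in $\theta$. Let $\mathsf D$ be the torsion-free connection with Christoffel symbols $\Gamma$, and let $\mathcal R$ be its curvature. A one-form $\alpha$ is a *Killing form* if $\omega(X,Y):=(\mathsf D_X\alpha)(Y)$ is skew. Equation (16) says that each $\alpha(x)=c(x,\cdot)\,d\mu(x)$ is a Killing form.

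*Step 1 (prolongation).* For a Killing form, $\omega_{kl}=\tfrac12(\partial_k\alpha_l-\partial_l\alpha_k)$, so $\omega$ is closed. The Ricci identity gives

$$(\mathsf D_X\omega)(Y,Z)-(\mathsf D_Y\omega)(X,Z)=-\alpha(\mathcal R(X,Y)Z).$$

Since $\omega$ is closed, this becomes

$$(\mathsf D_Z\omega)(X,Y)=\alpha(\mathcal R(X,Y)Z).\tag{17}$$

So $(\alpha,\omega)$ solves a linear differential equation along every path, and is determined by its value at $\theta_0$.

*Step 2 (curvature).* Take $\alpha=\alpha(x)$ at a point where $c>0$, and put $\beta=\tfrac12d\log c$. Then $\omega(X,Y)=\beta(X)\alpha(Y)-\beta(Y)\alpha(X)$. If $\alpha(X)=\alpha(Y)=0$ at that point, differentiation gives

$$(\mathsf D_Z\omega)(X,Y)=\beta(X)\,\omega(Z,Y)-\beta(Y)\,\omega(Z,X)=0.$$

By (17), $\alpha(\mathcal R(X,Y)Z)=0$.

Apply Lemma A.1(b) to $\psi_\theta$ and $\alpha_\theta$. For an open set of pairs $(X,Y)$, the forms $\alpha(x)$ that annihilate both vectors span their annihilator. Hence $X\wedge Y\wedge\mathcal R(X,Y)Z=0$. This equation is polynomial, so it holds for all $X,Y,Z$.

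Fix $Z$ and $X\ne0$. The map $Y\mapsto\mathcal R(X,Y)Z$ induces a linear map on $\mathbb R^P/\mathbb RX$ for which every nonzero vector is an eigenvector. It is therefore a scalar, which we call $-\rho(X,Z)$. Taking traces shows that $\rho$ is bilinear. The vector $\mathcal R(X,Y)Z-\rho(Y,Z)X+\rho(X,Z)Y$ lies in $\mathbb RX$ and, by skew symmetry, in $\mathbb RY$. Thus

$$\mathcal R(X,Y)Z=\rho(Y,Z)X-\rho(X,Z)Y.\tag{18}$$

Since $P\ge3$, we may insert three independent vectors in the Bianchi identities and compare coefficients. The first identity gives $\rho(Y,Z)=\rho(Z,Y)$. The second gives $(\mathsf D_X\rho)(Y,Z)=(\mathsf D_Y\rho)(X,Z)$.

*Step 3 (coordinates).* Consider the linear system

$$d\sigma=\nu,\qquad\mathsf D_X\nu=-\rho(X,\cdot)\,\sigma.$$

Its first compatibility condition, $d\nu=0$, holds because $\rho$ is symmetric. For the second, the system and the symmetry of $\mathsf D\rho$ give

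$$(\mathsf D^2_{X,Y}\nu-\mathsf D^2_{Y,X}\nu)(Z)=-\rho(Y,Z)\nu(X)+\rho(X,Z)\nu(Y).$$

By (18), this equals $-\nu(\mathcal R(X,Y)Z)$, as the Ricci identity requires. Frobenius's theorem therefore gives an analytic solution for any initial values.

Choose solutions $\sigma_0,\dots,\sigma_P$ as follows. At $\theta_0$, let $\sigma_0=1$ and $d\sigma_0=0$, and for $k\ge1$ let $\sigma_k=0$ and $d\sigma_k=d\theta_k$. The system shows that each $\sigma_k\,d\sigma_l-\sigma_l\,d\sigma_k$ is a Killing form. The values of $(\alpha,\omega)$ for these forms at $\theta_0$ span all possible initial values. By Step 1, each $\alpha(x)$ is a constant linear combination of them.

The functions $\eta_k=\sigma_k/\sigma_0$ are coordinates near $\theta_0$. In these coordinates,

$$\alpha(x)/\sigma_0^2=(p_x+S_x\eta)\cdot d\eta,$$

with $p_x\in\mathbb R^P$ and $S_x$ skew-symmetric.

*Step 4 (ratio form).* If this form is zero, take $a_x=0$ and $b_x=1$. Otherwise choose $\eta^*$ with $p:=p_x+S_x\eta^*\ne0$. The form is a multiple of $d\mu(x)$, so its wedge product with its own exterior derivative vanishes. At $\eta^*$ this says $p\wedge S_x=0$, and so $S_x=pq^\top-qp^\top$ for some $q$. Put

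$$a_x=p\cdot(\eta-\eta^*),\qquad b_x=1+q\cdot(\eta-\eta^*).$$

Then $b_x\nabla a_x-a_x\nabla b_x=p+S_x(\eta-\eta^*)=p_x+S_x\eta$. ∎

*Proof of Lemma 4.2.* The inputs with $c(x,\cdot)\equiv0$ lie in a proper analytic subset of $\mathcal X$. Fix any other $x$ and drop the subscripts. The right side of (13) is not identically zero, so the affine functions $a$ and $b$ are linearly independent.

They have no common zero in the ball. At a common zero $\eta^*$, the right side of (13) would be a nonzero linear function of $\eta-\eta^*$. It would then take opposite nonzero values at points arbitrarily close to $\eta^*$. This is impossible, because $c\ge0$ and $\nabla\mu$ is continuous and nonzero.

The image of the ball under $(a,b)$ is thus a convex set that misses the origin. A rotation of $(a,b)$, which preserves (13), makes $b\ge0$. Since $b$ is a nonzero affine function and the ball is open, $b>0$.

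If $b\nabla a-a\nabla b$ vanished at some $\eta^*$, the affine function $b(\eta^*)a-a(\eta^*)b$ would be identically zero, contrary to independence. So $c>0$, and $\nabla\mu=(b^2/c)\,\nabla(a/b)$. The level sets of $a/b$ in the ball are convex, so $\mu$ is constant on each of them. Hence $\mu=g(a/b)$ with $g'=b^2/c>0$. ∎
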